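# Nearly linear time posterior sampling for sparse latent position networks on the torus, and a quadratic barrier for node-wise MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian inference for latent position models is usually considered quadratic in the number of nodes $N$ because the likelihood has one term per pair. We show that sparse networks present a second quadratic bottleneck, and we give a method that removes both. We study the two-dimensional logistic distance model with unknown intercept and slope, for networks drawn from the model and its prior. Sparsity arises from a large latent space, and the degrees are of order $D$, between a power of $\log N$ and $N$ divided by a power of $\log N$.

First, Gibbs and Gaussian random walk samplers that move one node at a time need at least of order $N/D$ sweeps per effective sample of an explicit identifiable summary. Their cost is therefore quadratic even if a sweep costs only one pass over the edges. This holds on the flat torus, and on the square when $D\le N^{1/3}$. Second, on the torus with a uniform prior on the positions, we give a multigrid sampler whose output is within total variation distance $1/N$ of the exact joint posterior, with probability tending to one over the network. Its expected total cost, including initialisation and burn-in, is the number of edges times a power of $\log N$.

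## 1 Introduction

The latent position model (LPM) of Hoff et al. (2002) explains a network by placing its nodes in a low-dimensional space, where nearby nodes tend to connect. It is normally fitted by a Metropolis-within-Gibbs sampler that visits the nodes in turn. One sweep involves every pair of nodes, and this is widely regarded as the reason why the model does not scale.

Rastelli et al. (2018) attacked this cost by covering the latent space with a grid and merging the contributions of the nodes in each box. Their aim was to fit large sparse networks at roughly linear cost, with a guarantee in total variation. Li and Smith (2026) have since obtained much more accurate sweeps at almost linear cost. Neither paper bounds the number of sweeps. The underlying question is thus whether an accurate posterior draw can be produced in a time comparable to that needed to read the network.

We answer this question for networks that are sparse because the latent space is much larger than the typical length of an edge. Such networks keep their transitivity as they grow. Throughout, the space is two-dimensional and the data come from the model and its prior. Both the degree scale $D$ and the ratio $N/D$ exceed a power of $\log N$.

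Our first result is that cheap sweeps are not enough. The edges hold each node tightly relative to its neighbours, but the posterior allows whole regions of the configuration to stretch. A sampler that moves one node at a time explores these deformations slowly. On the torus, and on the square when $D\le N^{1/3}$, the standard samplers need at least of order $N/D$ sweeps to decorrelate. Since there are about $ND$ edges, the saving per sweep due to sparsity is cancelled, and the total work is again at least of order $N^2$.

Our second result is that a grid can remove this obstacle, if it is used to move the nodes. We take a hierarchy of grids and displace the nodes around a grid vertex together. On the torus with a uniform prior, the resulting algorithm samples all positions and both global parameters, to within $1/N$ in total variation, in expected time nearly linear in the number of edges. No starting point is supplied and no mixing condition is assumed. We know of no earlier polynomial time guarantee for this posterior in the sparse regime.

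The proof has to deal with two difficulties. The posterior is not log-concave even locally, because each missing edge contributes a concave cone to the negative log-likelihood at distance zero. Also, the algorithm needs a starting configuration whose local geometry is accurate everywhere in a large space, and must find it in nearly linear time.

The paper is organised as follows. Section 2 discusses earlier work. Sections 3 and 4 give the model and the assumptions. Section 5 constructs the grids, Section 6 describes the sampler, and Section 7 contains the two theorems. The supporting proofs are in the Appendix.

## 2 Review of related literature

Scalable inference for LPMs has been approached through case-control likelihoods (Raftery et al., 2012), variational approximations (Salter-Townshend and Murphy, 2013) and grids (Rastelli et al., 2018). The error bound in the last of these depends on the ergodicity constants of the exact sampler, whose growth with $N$ is not quantified.

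The strongest guarantees known to us are those of Li and Smith (2026). Using Taylor expansions of the log-likelihood and assuming a good point estimate, they obtain sweeps of almost linear cost whose invariant law is close to the posterior. Their accounting explicitly leaves out the mixing time. Spencer et al. (2020) document the high autocorrelation of Metropolis-within-Gibbs. For a Gaussian link they propose Hamiltonian Monte Carlo with a mass matrix built from the graph Laplacian, and they assess it empirically.

Multigrid Monte Carlo is due to Goodman and Sokal (1989), and was brought into Bayesian computation by Liu and Sabatti (2000). Kazashi et al. (2024) prove grid-independent convergence for Gaussian targets. The linear part of our analysis is the method of subspace corrections (Xu, 1992), in the randomised form of Griebel and Oswald (2012). Replacing a likelihood by a better behaved surrogate away from an initial estimate follows Nickl and Wang (2020), although our surrogate is not log-concave.

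Common neighbours and shortest paths are established tools for recovering latent geometry (Arias-Castro et al., 2018; Dani et al., 2021); see also Huang et al. (2025). These papers concern point estimation. We need a bound on the increments of the estimation error, and obtain it by an argument in the spirit of John (1961).

Our lower bound combines two known ideas. One is integration by parts along a long-wavelength deformation, as in Mermin (1968). The other is a bound on products of projections (Gao, 2015; O'Donnell and Venkateswaran, 2022), which we use for positive Markov operators in order to cover systematic scans.

## 3 Latent Position Models

### 3.1 Definition

The nodes $1,\dots,N$ have positions $\mathcal Z=(z_1,\dots,z_N)$, with distances $d_{ij}=d(z_i,z_j)$. Given $\mathcal Z$ and the global parameters $\psi=(\beta,\alpha)$, the edge indicators $\mathcal Y=(y_{ij})_{i<j}$ are independent, with
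$$
p_{ij}=\mathbb P(y_{ij}=1\mid\mathcal Z,\psi)=F'(\beta-\alpha d_{ij}),\qquad F(s)=\log(1+e^s).
$$
This is the logit link. The edge set is denoted by $\mathcal E$.

### 3.2 Bayesian inference

The target is the joint posterior $\pi(\mathcal Z,\psi\mid\mathcal Y)$. We call a Markov kernel *positive* if it is reversible for this law and positive semidefinite on the corresponding $L^2$ space.

A *node-wise sampler* is a sequence of positive kernels, each of which changes either one position or only $\psi$. A sweep updates each position once, in any order that does not depend on the state of the chain. The kernels may depend on $\mathcal Y$ in any way.

Gibbs updates are positive, as is the lazy version of any reversible update. So are Metropolis–Hastings updates with Gaussian, wrapped Gaussian or truncated Gaussian random walk proposals (compare Baxendale, 2005). Indeed, for the proposal density $\phi(z'-z)/c(z)$, the flow of accepted moves is
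$$
\phi(z'-z)\min\{\pi(z)/c(z),\ \pi(z')/c(z')\},
$$
a product of two positive semidefinite kernels. The class therefore contains the exact sampler used by Rastelli et al. (2018).

### 3.3 Non-identifiability of the latent positions

The likelihood is invariant under isometries of the latent space. On the flat torus, these are the translations composed with the eight symmetries of the square. Our lower bound uses an invariant summary, so it is unrelated to this ambiguity. Our sampler ends by applying a uniformly random isometry.

## 4 Assumptions

**Assumption 1.** The prior of $\psi$ has a positive $C^3$ density $\pi(\psi)$ on a compact rectangle $\Psi\subset\mathbb R\times(0,\infty)$. Neither depends on $N$.

**Assumption 2.** A priori, the positions are independent of each other and of $\psi$, and one of the following holds.

- **a)** They are uniform on the flat torus $\mathbb T=(\mathbb R/L\mathbb Z)^2$.
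- **b)** They have density $L^{-2}q(z/L)$ on the square $[-L/2,L/2]^2$, where $q$ is a fixed positive $C^1$ density on $[-1/2,1/2]^2$, and $N/L^2\le N^{1/3}$.

**Assumption 3.** The triple $(\mathcal Z,\psi,\mathcal Y)$ is drawn from the prior and the model. With $D=N/L^2$, we have $D\ge(\log N)^b$ and $L\ge(\log N)^b$ for a constant $b\ge2$.

*Remark 1.* The degrees are of order $D$, and $|\mathcal E|$ is of order $ND$. Case b) includes the truncated Gaussian prior of Rastelli et al. (2018). In their parametrisation on $[-1,1]^2$ the slope is $e^\theta=\alpha L/2$. Ours is thus the regime of large $\theta$, the one suggested by their coauthorship application.

We write $\lambda=\log N$. The relation $A\lesssim B$ means $A\le CB$, with $C$ depending only on the priors, and $\asymp$ is its two-sided form. The relation $A\preceq B$ means $A\lesssim\lambda^cB$ for an absolute constant $c$. This exponent never depends on $b$ or on the tuning constant $a$ introduced below. An event is *overwhelming* if its complement has probability $N^{-\omega(1)}$.

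The network is stored as adjacency lists. Real arithmetic, elementary functions, evaluations of $\pi(\psi)$, and uniform or Gaussian draws have unit cost.

## 5 Grid hierarchy in the latent space

Sections 5 and 6 concern the torus. Set
$$
\eta=\lambda^{-a},\qquad \varepsilon=\eta^3,\qquad T=\eta^{-1/4},\qquad R=\lambda^2 .
$$
We choose $a$ to be a large absolute constant, then $b$ large in terms of $a$, and finally $N$ large.

**Local coordinates.** The algorithm starts from a pilot estimate $(\hat z_1,\dots,\hat z_N,\hat\psi)$, constructed in Appendix A.3 from counts of common neighbours and a bounded number of shortest path computations. Put $\hat d_{ij}=d(\hat z_i,\hat z_j)$, and call the pairs in $\mathcal P=\{i<j:\hat d_{ij}\le R\}$ *listed*.

A state $x=(x_1,\dots,x_N,x_\psi)\in(\mathbb R^2)^{N+1}$ represents the positions $\hat z_i+x_i$ and the parameter $\hat\psi+x_\psi$. States that differ by a common translation of $x_1,\dots,x_N$ are identified. For each listed pair define two vectors of $\mathbb R^4$,
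$$
x_{ij}=(x_i-x_j,\ x_\psi),\qquad r_{ij}=(\hat z_i-\hat z_j,\ \hat\psi),
$$
where a difference on $\mathbb T$ means its shortest representative. Let
$$
V_{ij}(v,\psi)=F(\beta-\alpha|v|)-y_{ij}(\beta-\alpha|v|)-|\mathcal P|^{-1}\log\pi(\psi),\qquad
U(x)=\sum_{\mathcal P}V_{ij}(r_{ij}+x_{ij}).
$$

We also use the observed information, with very short pairs removed. With $\chi(s)=\min\{1,(2s-1)_+\}$, put
$$
B_{ij}=\chi(\hat d_{ij}/\eta)\,\nabla^2V_{ij}(r_{ij}),\qquad
\langle u,u'\rangle=\sum_{\mathcal P}u_{ij}^\top B_{ij}u'_{ij},\qquad \|u\|^2=\langle u,u\rangle .
$$
The matrices $B_{ij}$ can be indefinite, but we will show that $\|\cdot\|$ is a norm on states.

**Directions.** For $k=1,\dots,J$, divide $\mathbb T$ into boxes of side $\ell_k=2^{-k}L$, where $J$ is such that $\ell_J\in[1,2)$. Each vertex $g$ of the $k$-th grid carries the tent function
$$
\Lambda_{k,g}(z)=\prod_{m=1}^2\big(1-|z_m-g_m|/\ell_k\big)_+ .
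$$
For each coordinate vector $e$ of $\mathbb R^2$ we form three kinds of direction, whose unspecified components are zero:

1. a node direction for each $i$, with $x_i=e$;
2. a grid direction for each $(k,g)$, with $x_i=\Lambda_{k,g}(\hat z_i)e$ for all $i$;
3. a global direction, with $x_\psi=e$.

Let $\Phi$ be the collection of these directions, each rescaled so that $\|\varphi\|=1$. Then $2N\le|\Phi|\le3N$. Let $\mathcal P_\varphi$ consist of the listed pairs with an endpoint moved by $\varphi$, or of all listed pairs if $\varphi$ is global. Each pair belongs to $O(\lambda)$ of these sets.

## 6 Multigrid MCMC

We would like to perform Gibbs updates along the directions in $\Phi$. The following update nearly coincides with a Gibbs update at typical states, and remains stable at all others.

Fix $x$ and $\varphi$. Let $\bar x_{ij}$ be the projection of $x_{ij}$ onto the centred ball of radius $2\varepsilon$, and define
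$$
H_x(t)=\sum_{\mathcal P_\varphi}\Big[V_{ij}(r_{ij}+\bar x_{ij}+t\varphi_{ij})-V_{ij}(r_{ij}+\bar x_{ij})+t\,\varphi_{ij}^\top B_{ij}(x_{ij}-\bar x_{ij})\Big].
$$
Writing $[t]_A$ for the projection of $t$ onto $[-A,A]$, set
$$
m_x=\tfrac12-H_x(1),\qquad h_x(t)=H_x(t)-\tfrac12t^2+m_xt,\qquad \tilde h_x(s)=\big[h_x([m_x+s]_T)\big]_1 .
$$
The *update along $\varphi$* is
$$
x\leftarrow x+(m_x+s)\varphi,\qquad\text{where $s$ has density proportional to } e^{-s^2/2-\tilde h_x(s)} .\tag{1}
$$
Wherever no projection is active, the density of $t=m_x+s$ is proportional to $e^{-U(x+t\varphi)}$. We draw $s$ by proposing standard Gaussians and accepting with probability $e^{-1-\tilde h_x(s)}\ge e^{-2}$. The expected cost is $O(|\mathcal P_\varphi|)$.

The algorithm `MultigridLPM` is as follows.

1. Compute the pilot estimate, $\mathcal P$ and $\Phi$. Set $x=0$.
2. Repeat $n_*=\lceil N\lambda^2/\eta\rceil$ times: choose $\varphi\in\Phi$ uniformly and apply (1).
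3. Add independent Gaussian noise of standard deviation $N^{-5}$ to every coordinate of $x$.
4. Return $\Gamma(x)=\big(\sigma(\hat z_1+x_1),\dots,\sigma(\hat z_N+x_N),\ \hat\psi+x_\psi\big)$, where $\sigma$ is a uniformly random isometry of $\mathbb T$.

If some step is undefined, the algorithm returns an arbitrary point.

## 7 Theoretical guarantees

This section has two parts. The first bounds the efficiency of node-wise samplers, and the second analyses `MultigridLPM`.

### 7.1 The cost of node-wise sampling

We begin with a general bound on how quickly a sequence of updates can decorrelate a function.

**Proposition 1.** *Let $P_1,\dots,P_n$ be positive kernels, and let $f$ have posterior mean $0$ and variance $1$. Then, with inner products in $L^2(\pi)$,*
$$
\langle f,P_1\cdots P_nf\rangle_\pi\ \ge\ 1-2\sum_{k=1}^n\langle f,(I-P_k)f\rangle_\pi .
$$

The proof is in Appendix A.1. We apply it to a summary of the large-scale shape of the configuration. On the square, this is the spread
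$$
S=L^{-2}\sum_i|z_i-\bar z|^2 ,
$$
where $\bar z$ is the mean position. On the torus, it is
$$
S=N^{-1/2}\big(|A_1|^2+|A_2|^2\big),\qquad A_m=\sum_j\exp(2\pi\mathrm i\,z_{jm}/L).
$$
Both are invariant under isometries.

**Proposition 2.** *Under Assumptions 1–3, for every $\delta_0>0$ there is $C$ such that, for large $N$, with probability at least $1-\delta_0$,*
$$
\operatorname{Var}(S\mid\mathcal Y)\ge L^2/C,\qquad
\sum_i\mathbb E\big[\operatorname{Var}(S\mid\mathcal Z_{-i},\psi,\mathcal Y)\ \big|\ \mathcal Y\big]\le C .
$$

The proof is in Appendix A.2.

**Theorem 1.** *Under Assumptions 1–3, for every $\delta_0>0$ there is $C$ such that, for large $N$, the following holds with probability at least $1-\delta_0$ over the network. For every node-wise sampler started from the posterior, the values $S_n$ of the summary after $n$ sweeps satisfy*
$$
\operatorname{Corr}(S_n,S_{n+s}\mid\mathcal Y)\ \ge\ 1-C\,\frac{sD}{N}\qquad\text{for all }n,s\ge0 .
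$$
*In particular, an average over at most $N/(2CD)$ consecutive sweeps has effective sample size at most two. Exceeding this requires $\Omega(N^2/D)$ node updates, and $\Omega(N^2)$ operations if each update reads the edges of its node.*

*Proof.* If $P$ changes only $z_i$, then $I-P$ annihilates the functions of $(\mathcal Z_{-i},\psi)$, and $0\le I-P\le I$. Hence $\langle S,(I-P)S\rangle_\pi$ is at most the $i$-th term of the sum in Proposition 2. Updates of $\psi$ contribute zero. Since $L^2=N/D$, Propositions 1 and 2 give the correlation bound.

When all correlations are at least $1/2$, the variance of the average is at least $\operatorname{Var}(S\mid\mathcal Y)/2$. The last claim follows because $|\mathcal E|\asymp ND$ with overwhelming probability. ∎

*Remark 2.* The bound on the number of updates does not depend on how acceptance ratios are computed. When $D$ is polylogarithmic, it is quadratic up to logarithms even if an update has unit cost. The theorem concerns exact samplers, and bears on an approximate sampler to the extent that it reproduces the exact chain.

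### 7.2 Convergence and cost of the multigrid sampler

The pilot estimate need not be close to the true configuration. It is enough that its error varies slowly in space.

**Proposition 3.** *Under Assumptions 1, 2a and 3, with $a$ and $b$ chosen as in Section 5, there is a deterministic pilot procedure for which the following is overwhelming. It uses $|\mathcal E|\lambda^{O(a)}$ operations, and there are an isometry $\sigma$ and a state $x^*$ such that $\sigma(z_i)=\hat z_i+x_i^*$, $\psi=\hat\psi+x^*_\psi$, and*
$$
|x^*_\psi|\le\varepsilon/2,\qquad |x_i^*-x_j^*|\le\frac{\varepsilon(1+d_{ij})}{8R}\quad\text{for all }i,j .
$$

The proof is in Appendix A.3. Now let
$$
K=\{x:\ |x_{ij}|\le2\varepsilon\text{ for all listed pairs}\},
$$
and let $\mu$ be the probability measure on $K$ with density proportional to $e^{-U}$.

**Proposition 4.** *Under the same assumptions, the following holds with probability $1-o(1)$ over the network. There is a set $K_0$ of states, with $\mu(K_0)\ge1-O(N^{-10})$ and $\max_{\mathcal P}|x_{ij}|\le\varepsilon$ on $K_0$, such that:*

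- ***a)** If $x\sim\mu$, the law of $\Gamma(x)$ is within $O(N^{-10})$ of the posterior in total variation.*
- ***b)** We have $|\mathcal E|\asymp ND$ and $|\mathcal P|\preceq ND$. For every state $u$,*
$$
N^{-1}\big(\max_i|u_i-u_1|^2+|u_\psi|^2\big)\ \lesssim\ \|u\|^2\ \preceq\ \sum_{\mathcal P}|u_{ij}|^2 .
$$
- ***c)** From any $x^*\in K_0$ and along any $\varphi\in\Phi$, the update (1) is within $N^{-10}$ in total variation of the exact Gibbs update for $\mu$.*
- ***d)** Let $x^*\in K_0$ and let $x$ be any state. Their updates (1), along a common uniformly chosen direction, can be coupled so that*
$$
\mathbb E\|x_{\rm new}-x^*_{\rm new}\|^2\le(1-\eta/N)\,\|x-x^*\|^2 .
$$

The proof is in Appendices A.4 and A.5. The important feature of d) is that only one of the two states has to be typical. That state will follow a stationary chain, so we never need to control the path of the algorithm itself. We can now state the main result.

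**Theorem 2.** *There are absolute constants $a$, $b$ and $c$ with the following property. Under Assumptions 1, 2a and 3, with probability $1-o(1)$ over the network, `MultigridLPM` uses at most $|\mathcal E|(\log N)^c$ operations in expectation, and the law $\hat\pi(\cdot\mid\mathcal Y)$ of its output satisfies*
$$
\big\|\hat\pi(\cdot\mid\mathcal Y)-\pi(\cdot\mid\mathcal Y)\big\|_{\rm TV}\le1/N .
$$

*Proof.* Fix a network for which Proposition 4 and the cost bound of Proposition 3 hold. Let $x^{(n)}$ be the chain of step 2. Let $x^{*(n)}$ be the exact Gibbs chain for $\mu$ that uses the same directions and starts from $\mu$. Then $x^{*(n)}\sim\mu$ for every $n$.

When $x^{*(n)}\in K_0$, let $x'$ be its update (1). Couple $x^{(n+1)}$ with $x'$ as in d), and couple $x'$ maximally with $x^{*(n+1)}$. Let $\mathcal B_n$ be the event that, before time $n$, the stationary chain stayed in $K_0$ and all maximal couplings succeeded. By c), $\mathbb P(\mathcal B_{n_*}^c)\lesssim n_*N^{-10}\le N^{-8}$. By d) and b),
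$$
\mathbb E\big[\|x^{(n_*)}-x^{*(n_*)}\|^2;\ \mathcal B_{n_*}\big]\le e^{-\lambda^2}\,\mathbb E\|x^{*(0)}\|^2\le e^{-\lambda^2}N^3 .
$$
Translate the two states so that their first components agree. By b), their expected Euclidean distance on $\mathcal B_{n_*}$ is $N^{-\omega(1)}$. After the noise of step 3 is added to both, their laws are within $O(N^{-8})$ in total variation.

It remains to check that this noise barely changes $\mu$. With overwhelming probability, all coordinates of the noise $\xi$ are at most $\lambda N^{-5}$ in size. For such $\xi$ and $x\in K_0$, we have $x-\xi\in K$. Also $|U(x-\xi)-U(x)|\preceq N^{-3}$, since each $V_{ij}$ has Lipschitz constant $\preceq1$ on the relevant domain. Therefore
$$
\int\big(\mu(x)-\mu(x-\xi)\big)_+\,dx\preceq N^{-3}.
$$
Together with a), this proves the accuracy bound.

The list $\mathcal P$ is found by sorting the pilot points into boxes of side about $R$. Since $\sum_\varphi|\mathcal P_\varphi|\lesssim\lambda|\mathcal P|\preceq ND$, building $\Phi$ costs $\preceq ND$, and each update has expected cost $\preceq D$. Step 2 thus costs $\preceq ND/\eta$ in expectation. Adding the cost of the pilot completes the proof. ∎

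*Remark 3.* Under the assumptions of Theorem 2, both theorems apply to the same networks. For polylogarithmic $D$, an independent draw costs $N$ times a power of $\log N$, while a node-wise sampler needs at least $N^2$ updates divided by a power of $\log N$.

## 8 Conclusions

In the sparse regime studied here, the quadratic cost of Bayesian inference has two causes: the evaluation of the likelihood and the slow relaxation of large-scale deformations. Accelerating the node-wise sweep addresses only the first. On the torus, moving nodes together on a hierarchy of grids addresses both.

The results have several limitations. They assume a correctly specified two-dimensional model without covariates. Theorem 2 needs periodic boundaries, because the walls of a square obstruct the grid moves in a way that our argument does not control. The powers of $\log N$ are large and have not been optimised, and we make no claim about running times at practical sample sizes. Bounded degrees are not covered.

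## A Appendix

### A.1 Proof of Proposition 1

Put $f_0=f$, $f_k=P_kf_{k-1}$, $Q_k=I-P_k$ and $\vartheta=1-\langle f,f_n\rangle_\pi\ge0$. Since $0\le Q_k\le I$,
$$
\langle f_{k-1},Q_kf_{k-1}\rangle_\pi\le\|f_{k-1}\|_\pi^2-\|f_k\|_\pi^2 .
$$
These terms sum to at most $1-\|f_n\|_\pi^2$, which is at most $2\vartheta$ because $\|f-f_n\|_\pi^2\ge0$. By Cauchy–Schwarz,
$$
\vartheta=\sum_k\langle f,Q_kf_{k-1}\rangle_\pi\le\Big(\sum_k\langle f,Q_kf\rangle_\pi\Big)^{1/2}(2\vartheta)^{1/2}.
$$
Finally, $\langle f,f_n\rangle_\pi=\langle f,P_1\cdots P_nf\rangle_\pi$ by self-adjointness. ∎

### A.2 Proof of Proposition 2

Let $W=1$ on the square, and $W=1+N^{-1/2}(|A_1|+|A_2|)$ on the torus. Then $W$ has bounded fourth moment, it changes by $O(1)$ when one or two points are moved or removed, and $|\nabla_iS|\lesssim W/L$.

**Conditional variances.** Let $\tilde z_i$ be the average position of the neighbours of $i$. On the torus this is taken in a flat chart when the neighbours have diameter at most $L/4$. If the average is not defined, $\tilde z_i$ is a fixed point. With overwhelming probability, all degrees are $\asymp D$ and no edge is longer than $L/8$.

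Given $z_i$, $\psi$ and the degree of $i$, the offsets of its neighbours are independent and identically distributed, with bounded fourth moment. On the torus they are centred, so $\mathbb E\,d(z_i,\tilde z_i)^4\lesssim D^{-2}$. On the square their mean is $O(L^{-1}+e^{-cs})$, where $s$ is the distance from $z_i$ to the boundary. There we get $\mathbb E\,d(z_i,\tilde z_i)^2\lesssim D^{-1}+L^{-1}\lesssim D^{-1}$, since $D\le N^{1/3}$ means $D\le L$.

Replacing $z_i$ by $\tilde z_i$ in $S$ gives a predictor that depends only on $(\mathcal Z_{-i},\mathcal Y)$. In both cases, therefore,
$$
\sum_i\mathbb E\operatorname{Var}(S\mid\mathcal Z_{-i},\psi,\mathcal Y)\lesssim\sum_iL^{-2}\,\mathbb E\big[W^2d(z_i,\tilde z_i)^2\big]\lesssim\frac N{L^2D}=1 .
$$
Markov's inequality gives the second claim.

**Posterior variance.** We define a vector field $X=(X_1,\dots,X_N)$. On the torus, let $X=L\nabla S$. On the square, let $X_i=v(z_i/L)$, where
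$$
v(w)=(w-\bar w)(\tfrac14-w_1^2)(\tfrac14-w_2^2)
$$
and $\bar w$ is the mean of $q$. In both cases $|X_i-X_j|\lesssim Wd_{ij}/L$.

Let $G=-\operatorname{div}X-X\cdot\nabla\log\pi(\mathcal Z,\psi\mid\mathcal Y)$. The posterior density is Lipschitz in $\mathcal Z$ and there are no boundary terms, so integration by parts gives $\mathbb E[G\mid\mathcal Y]=0$ and $\mathbb E[GS\mid\mathcal Y]=\mathbb E[X\cdot\nabla S\mid\mathcal Y]$. Hence
$$
\operatorname{Var}(S\mid\mathcal Y)\ge\frac{\mathbb E[X\cdot\nabla S\mid\mathcal Y]^2}{\mathbb E[G^2\mid\mathcal Y]} .\tag{2}
$$

The likelihood contributes $\alpha\sum_{i<j}(y_{ij}-p_{ij})\,X\cdot\nabla d_{ij}$ to $G$. These terms are independent and centred given $(\mathcal Z,\psi)$, and $|X\cdot\nabla d_{ij}|\le|X_i-X_j|$. Their sum has second moment
$$
\lesssim L^{-2}\sum_{i<j}\mathbb E[W^2p_{ij}d_{ij}^2]\lesssim N^2L^{-4}=D^2 .
$$
On the square, the rest of $G$ is a sum of $N$ independent centred terms of size $O(1/L)$. On the torus it equals $8\pi^2L^{-1}N^{-1/2}\sum_m(|A_m|^2-N)$. In both cases its second moment is $\lesssim N/L^2=D$. Thus $\mathbb EG^2\lesssim D^2$.

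On the square, $(L/N)\,X\cdot\nabla S$ converges in $L^1$ to a positive constant, by the law of large numbers. On the torus,
$$
X\cdot\nabla S\ \ge\ \frac{16\pi^2}{L}\,\frac{|A_1|^2}N\sum_j\sin^2\big(2\pi z_{j1}/L-\arg A_1\big).
$$
The sum is $N/2+O_{\mathbb P}(\sqrt N)$, and $|A_1|^2/N$ converges in law to an exponential variable. In both cases, $\mathbb E[X\cdot\nabla S\mid\mathcal Y]\ge c(\delta_0)N/L$ with probability at least $1-\delta_0/3$. By (2) and Markov's inequality, the posterior variance is at least a constant multiple of $N^2/(L^2D^2)=L^2$ with the required probability. ∎

### A.3 Proof of Proposition 3

Put $\kappa=\varepsilon^4$. Since $D\kappa^2\ge\lambda^2$, a union bound over a fine net shows that the following is overwhelming:

(∗) For any nodes $i,j$, possibly equal, every disc of radius $\kappa$ centred within distance $4$ of both contains a common neighbour.

It is also overwhelming that every disc of radius $\kappa$ contains a node.

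**Step 1: global parameters and short distances.** Let $n_0=\lceil L^2\kappa^{-2}\lambda^2\rceil\le N$. Among the nodes $1,\dots,n_0$, count the neighbours of each node $i$ and the common neighbours of each edge $ij$. Multiply by $L^2/n_0$, and call the results $c_i$ and $c_{ij}$. Define
$$
\rho(v)=F'(\beta-\alpha|v|),\qquad k_\psi(|w|)=\int_{\mathbb R^2}\rho(v)\rho(v-w)\,dv,\qquad I(\beta)=2\pi\int_0^\infty F(\beta-r)\,dr .
$$
Then $\int\rho=\alpha^{-2}I(\beta)$ and $k_\psi(0)=\alpha^{-2}(I-I')(\beta)$. The counts are binomial given $\psi,z_i,z_j$. By Bernstein's inequality, it is overwhelming that
$$
c_i=\alpha^{-2}I(\beta)+O(\kappa),\qquad c_{ij}=k_\psi(d_{ij})+O(\kappa)
$$
for all nodes and edges. For $r>0$,
$$
k_\psi'(r)=\int_{v_1>0}\partial_1\rho(v)\,\big[\rho(v-re_1)-\rho(v+re_1)\big]\,dv<0 .
$$
By (∗) some edge has length at most $\kappa$, so $\max c_{ij}=k_\psi(0)+O(\kappa)$.

We have $(\log F)''<0$, because $F(s)<e^s$. It follows that $I(\beta)/I'(\beta)=\int_0^\infty F(\beta-r)/F(\beta)\,dr$ has a positive derivative. The map $\psi\mapsto(\int\rho,\ k_\psi(0))$ therefore has a Lipschitz inverse on its image. Matching it to $(c_1,\max c_{ij})$ over a $\kappa$-net of $\Psi$ gives $\hat\psi=\psi+O(\kappa)$. Integrals are computed by quadrature to accuracy $\kappa$.

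Retain the edges with $k_{\hat\psi}(2)\le c_{ij}\le k_{\hat\psi}(1)$, and give them length $k_{\hat\psi}^{-1}(c_{ij})$, again to accuracy $\kappa$. These lengths equal $d_{ij}(1+O(\kappa))$, and every edge with $d_{ij}\in[1.1,1.9]$ is retained. Let $f$ be the resulting shortest path distance. Then $f(i,j)\ge(1-O(\kappa))d_{ij}$ for all $i,j$.

If $d_{ij}\ge4$, cut the segment from $z_i$ to $z_j$ into equal pieces with lengths in $[1.2,1.8]$. By (∗), a retained path follows the division points to within $\kappa$. If $d_{ij}<4$, pass through a node at distance between $8$ and $9$ from $z_i$. We obtain
$$
f(i,j)=d_{ij}(1+O(\kappa))\ \text{ if }d_{ij}\ge4,\qquad f(i,j)\lesssim1\ \text{ otherwise.}\tag{3}
$$

**Step 2: the error of $f$ varies slowly.** Put $\operatorname{err}_o(i)=f(o,i)^2-d_{oi}^2$. By (3), $|\operatorname{err}_o(i)|\lesssim\kappa L^2$. We claim that
$$
|\operatorname{err}_o(i)-\operatorname{err}_o(j)|\lesssim\lambda\sqrt\kappa\,L\qquad\text{if }d_{oi},d_{oj}\le L/5\text{ and }d_{ij}\le2 .\tag{4}
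$$
If either distance from $o$ is below $1/\kappa$, both errors are $O(\kappa^{-2})$, and (4) follows from the size of $L$.

Otherwise, take a shortest path from $i$ to $o$. It stays in the flat disc of radius $L/4$ around $z_o$. Choose nodes $k_0,\dots,k_n=o$ along it, with $n\lesssim\lambda$, such that
$$
f(i,k_0)\asymp\kappa^{-1/2},\qquad f(i,k_{s+1})/f(i,k_s)\in[3/2,3].
$$
As $f$ is additive along the path, (3) gives $d_{ik_s}+d_{k_sk_{s+1}}\le(1+O(\kappa))d_{ik_{s+1}}$, and these three lengths are comparable. By the law of cosines, $k_s$ and $k_{s+1}$ subtend an angle $O(\sqrt\kappa)$ at $z_i$.

Let $\nu_k$ be the unit vector pointing from $z_k$ to $z_i$. Summing the angles gives $|\nu_{k_0}-\nu_o|\lesssim\lambda\sqrt\kappa$. For $k\in\{k_0,o\}$ we also have $d_{kj}-d_{ki}=\nu_k\cdot(z_j-z_i)+O(1/d_{ki})$. Consequently,
$$
f(o,j)-f(o,i)\le f(k_0,j)-f(k_0,i)\le d_{k_0j}-d_{k_0i}+O(\sqrt\kappa)\le d_{oj}-d_{oi}+O(\lambda\sqrt\kappa).
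$$
Exchanging $i$ and $j$ gives the reverse inequality. Now (4) follows by writing $f^2-d^2=(f-d)(f+d)$.

**Step 3: rough coordinates.** In this step we divide lengths by $L$, so that $f$ gives every distance to within $O(\kappa)$. Write $|s|_\circ$ for the distance from $s$ to $\mathbb Z$. The isometries used below make up $\sigma$.

Place node 1 at the origin. The node farthest from it in the metric $f$ is within $O(\kappa)$ of $(\frac12,\frac12)$. Next choose the node whose $f$-distances from these two are closest to $\frac12$. Its coordinates $(s,t)$ satisfy $|s|_\circ+|t|_\circ=\frac12+O(\kappa)$ and $|s|_\circ|t|_\circ=O(\kappa)$. After possibly exchanging the axes, it is within $O(\kappa)$ of $(\frac12,0)$.

Differences of squared distances from these three nodes give $|s|_\circ$ and $|t|_\circ$ to within $O(\kappa)$, for every node. Choose two nodes for which these values are closest to $(\frac14,0)$ and $(0,\frac14)$. After reflections, they are within $O(\kappa)$ of those points. Distances from them give $|s-\frac14|_\circ^2$ and $|t-\frac14|_\circ^2$ to within $O(\kappa)$.

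Now $\cos2\pi s=\cos(2\pi|s|_\circ)$ and $\sin2\pi s=\cos(2\pi|s-\frac14|_\circ)$, and the function $\cos(2\pi\sqrt{\cdot}\,)$ is Lipschitz. We thus recover $s$, and likewise $t$. In the original units, every position is known to within $O(\kappa L)$.

**Step 4: trilateration.** From now on write $z_i$ for $\sigma(z_i)$. Take the $400$ vertices of a grid of spacing $L/20$. For each vertex $g$, select a node $o(g)$ within $O(\kappa L)$ of it, and compute $f_g=f(o(g),\cdot)$. Define local estimates by
$$
\hat z^{\,g}_{im}=g_m+\frac L{40}+\frac{10}L\Big(f_g(i)^2-f_{g+Le_m/20}(i)^2\Big),\qquad m=1,2 .
$$
For nodes within $L/8$ of $g$, this formula would be exact with true distances to the grid vertices. Near $g$, the function $d(z,z_{o(g)})^2-d(z,g)^2$ is affine, of size $O(\kappa L^2)$ and gradient $O(\kappa L)$. By (4), the errors $x_i^g=z_i-\hat z_i^{\,g}$ of these nodes satisfy
$$
|x_i^g|\lesssim\kappa L,\qquad |x_i^g-x_j^g|\lesssim\lambda\sqrt\kappa\quad\text{if }d_{ij}\le2 .
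$$

Let $\hat z_i$ be the average of the points $\hat z_i^{\,g}$ with weights $w_g(i)\propto(L/10-f_g(i))_+$. The points with positive weight lie in a disc of radius $O(\kappa L)$, so the average is well defined. The normalising sum is $\asymp L$, so $|w_g(i)-w_g(j)|\lesssim1/L$ when $d_{ij}\le2$. For such pairs, $x_i^*=\sum_gw_g(i)x_i^g$ satisfies $|x_i^*-x_j^*|\lesssim\lambda\sqrt\kappa$. Chaining along segments gives $|x_i^*-x_j^*|\lesssim\lambda\varepsilon^2(1+d_{ij})$ for all pairs, which implies the stated bound.

The restricted adjacency lists of Step 1 have length $O(\kappa^{-2}\lambda^2)$, and Dijkstra's algorithm is run $O(1)$ times. The total cost is $|\mathcal E|\lambda^{O(a)}$. ∎

### A.4 Preliminary results

Direct differentiation shows that, for $0<|v|\le2R$ and $\psi\in\Psi$,
$$
|\nabla^kV_{ij}(v,\psi)|\preceq|v|^{1-k},\qquad k=1,2,3 .\tag{5}
$$
Let $\zeta_{ij}=(z_i-z_j,\psi)$ and $M(v,\psi)=\chi(|v|/\eta)\,\nabla^2(\beta-\alpha|v|)$, so that $|M|\lesssim1/\eta$.

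We call $(\mathcal Z,\psi,\mathcal Y)$ *regular* if the positions are distinct, the conclusion of Proposition 3 holds, and:

- **(R1)** All degrees are $\asymp D$, and every edge has $d_{ij}\le R/4$.
- **(R2)** Every disc of radius $s$ contains $\preceq1+Ds^2$ positions, and $\asymp Ds^2$ if $\eta\le s\le L$.
- **(R3)** For $s\le1\le\ell$, every disc of radius $\ell$ contains $\preceq1+D^2\ell^2s^2$ pairs with $d_{ij}\le s$.
- **(R4)** For every state $u$,
$$
\Big|\sum_{d_{ij}\le R/2}(p_{ij}-y_{ij})\,u_{ij}^\top M(\zeta_{ij})u_{ij}\Big|\le\eta\sum_{d_{ij}\le R/2}|u_{ij}|^2 .
$$

Regularity is invariant under isometries.

**Lemma 1.** *Regularity is overwhelming.*

*Proof.* Properties (R1) and (R2) follow from Chernoff bounds, the exponential tail of the link, and union bounds over nets.

For (R3), the case $Ds^2>1$ follows from (R2). Otherwise, fix the disc and reveal the positions in order. While the disc holds $O(D\ell^2)$ points, the next point falls within $s$ of one of them with probability $O(D\ell^2s^2/L^2)$. With overwhelming probability, $\preceq1+D^2\ell^2s^2$ points do so. Each has $\preceq1$ partners by (R2). A union bound over a net of centres, dyadic $\ell$ and dyadic $s\ge1/N$ suffices.

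For (R4) we use the matrix Bernstein inequality (Tropp, 2012): if $X_k$ are independent centred symmetric $n\times n$ matrices with $|X_k|\le m$ and $|\sum\mathbb EX_k^2|\le v$ in operator norm, then
$$
\mathbb P\Big(\Big|\sum X_k\Big|\ge t\Big)\le2n\exp\big(-t^2/(2v+2mt/3)\big).
$$
Condition on $(\mathcal Z,\psi)$ satisfying (R2), and let $\mathcal Q_0(u)$ be the sum on the right of (R4). If $d_{ij}\le R/2$, averaging over the $\gtrsim D$ nodes near the midpoint of the pair gives $|u_{ij}|^2\lesssim\mathcal Q_0(u)/D$. In an orthonormal basis for $\mathcal Q_0$, the maps $J_{ij}:u\mapsto u_{ij}$ thus satisfy $|J_{ij}|^2\lesssim1/D$ and $\sum J_{ij}^\top J_{ij}=I$. The matrices $(p_{ij}-y_{ij})J_{ij}^\top M(\zeta_{ij})J_{ij}$ have $m\lesssim1/(\eta D)$ and $v\lesssim1/(\eta^2D)$. Taking $t=\eta$, the failure probability is $\lesssim Ne^{-c\eta^4D}$. ∎

For the next two lemmas, fix a regular triple for which $\hat\psi$ is at least $10\varepsilon$ from $\partial\Psi$. Apply the isometry of Proposition 3, so that $z_i=\hat z_i+x_i^*$. Then $|\hat d_{ij}-d_{ij}|\le\varepsilon(1+d_{ij})$ for all pairs. In particular, all pairs with $d_{ij}\le R/2$ are listed, and $|\mathcal P|\preceq ND$. Listed pairs satisfy $\zeta_{ij}=r_{ij}+x_{ij}^*$ and $|x_{ij}^*|\le\varepsilon$. We call a listed pair *close* if $d_{ij}\le2\eta$, and *far* otherwise.

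The pilot points are evenly spread. Nodes whose pilot points lie in a disc of radius $\ell\ge1$ have positions in a disc of radius $3\ell$, so the upper bounds of (R2) and (R3) apply to them.

Conversely, let $\tau$ be a small constant, to be fixed below. Then every disc of radius $\tau$ contains $\gtrsim D$ pilot points. To see this, let $\hat z_i$ be the pilot point nearest to the centre, at distance $s$. If $s>\tau/4$, then (R2) provides a node whose true offset from $i$ is within $\tau/8$ of a step of length $\min(s,1)$ in the direction from $\hat z_i$ to the centre. Its pilot point would be nearer, which is a contradiction. So $s\le\tau/4$, and the disc contains the pilot points of all nodes within $\tau/2$ of $z_i$.

Let $\mathbb G$ be the vertex set of the finest grid, and let $g(i)\in\mathbb G$ be nearest to $\hat z_i$. Put $C_g=\{i:d(\hat z_i,g)\le\tau\}$, so that $|C_g|\asymp D$. Let $\bar u(g)$ be the mean of $u_i$ over $C_g$. For $e\in\{(1,0),(0,1),(1,1)\}$, write $\partial_ew(g)=w(g+\ell_Je)-w(g)$. Define
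$$
\mathcal Q(u)=\sum_{\mathcal P}|u_{ij}|^2,\qquad
\mathcal N(u)=D\sum_i|u_i-\bar u(g(i))|^2+D^2\sum_{g,e}|\partial_e\bar u(g)|^2+ND|u_\psi|^2 .
$$
The next lemma is a discrete Korn inequality: changes in the log-odds of nearby pairs control the whole displacement.

**Lemma 2.** *For every state $u$,*
$$
\mathcal N(u)\lesssim\|u\|^2\preceq\mathcal Q(u)\preceq\mathcal N(u),\qquad \sum_{\rm close}|u_{ij}|^2\lesssim\eta^2\mathcal N(u).
$$

*Proof.* For a listed pair, join $g(i)$ to $g(j)$ by a grid path of $O(R)$ steps. Summing over pairs gives $\mathcal Q\preceq\mathcal N$. For close pairs the path has $O(1)$ steps, and each node has $O(D\eta^2)$ close partners. This gives the last inequality.

Let $\gamma_{ij}=(-\alpha v/|v|,\ 1,\ -|v|)$ be the gradient of $\beta-\alpha|v|$ at $\zeta_{ij}$. By (5), the map $\chi(|v|/\eta)\nabla^2V_{ij}$ has Lipschitz constant $\preceq\eta^{-2}$. Its values at $r_{ij}$ and $\zeta_{ij}$ thus differ by $\preceq\eta$. At $\zeta_{ij}$ it equals
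$$
\chi(d_{ij}/\eta)\,p_{ij}(1-p_{ij})\,\gamma_{ij}\gamma_{ij}^\top+(p_{ij}-y_{ij})M(\zeta_{ij})+O(1/|\mathcal P|).
$$
The middle term is controlled by (R4) when $d_{ij}\le R/2$. For the other pairs, $y_{ij}=0$ and $p_{ij}=N^{-\omega(1)}$. Hence
$$
\Big|\,\|u\|^2-\sum_{\mathcal P}\chi(d_{ij}/\eta)\,p_{ij}(1-p_{ij})(\gamma_{ij}\cdot u_{ij})^2\Big|\preceq\eta\,\mathcal Q(u).
$$
This gives $\|u\|^2\preceq\mathcal Q(u)$. Since $a$ is large, it only remains to prove that
$$
\mathcal N(u)\lesssim\mathcal A(u):=\sum_{1/2\le d_{ij}\le20}(\gamma_{ij}\cdot u_{ij})^2 .
$$

Write $u_\psi=(u_\beta,u_\alpha)$. For any $w:\mathbb G\to\mathbb R^2$, we claim that
$$
\sum_{g,e}\big(|\partial_ew|^2+|u_\psi|^2\big)\lesssim\sum_{g,e}\Big(u_\beta-\ell_J|e|u_\alpha-\alpha\frac e{|e|}\cdot\partial_ew\Big)^2 .\tag{6}
$$
The cross terms between $u_\psi$ and $w$ vanish, because $\sum_g\partial_ew(g)=0$. The two lengths $|e|=1$ and $|e|=\sqrt2$ then control $u_\psi$. For $w$, use the discrete Fourier transform. The three multipliers have moduli $|e^{\mathrm ik_1}-1|$, $|e^{\mathrm ik_2}-1|$ and $|e^{\mathrm i(k_1+k_2)}-1|$. Each is at most the sum of the others, so the two largest are within a factor two. Any two of the three directions span $\mathbb R^2$, and (6) follows.

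Choose a node $i(g)$ uniformly from each $C_g$, independently, and apply (6) to $w(g)=u_{i(g)}$. For the pair $i(g+\ell_Je),\,i(g)$, the vector $\gamma_{ij}$ is within $O(\tau)$ of the coefficient vector in (6). Fix $\tau\le1/100$ small enough for this error to be absorbed by the left side. Averaging over the choices gives
$$
\sum_{g,e}\ \sum_{i\in C_{g+\ell_Je},\ j\in C_g}|u_{ij}|^2\lesssim\mathcal A(u).
$$
Splitting the left side into means and variances, we obtain
$$
ND|u_\psi|^2+D^2\sum_{g,e}|\partial_e\bar u|^2+D\sum_g\sum_{j\in C_g}|u_j-\bar u(g)|^2\lesssim\mathcal A(u).\tag{7}
$$

Finally, take any node $i$, put $g=g(i)$, and take $j_m\in C_{g+5\ell_Je_m}$ for $m=1,2$. The distances from $i$ to $j_1$ and $j_2$ lie in $[4,12]$, and the two directions are uniformly far from parallel. Therefore
$$
|u_i-\bar u(g)|^2\lesssim\sum_{m=1}^2\Big[(\gamma_{ij_m}\cdot u_{ij_m})^2+|u_\psi|^2+|u_{j_m}-\bar u(g)|^2\Big].
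$$
Average over $j_1,j_2$, multiply by $D$ and sum over $i$. Each $g$ is used by $O(D)$ nodes, so (7) bounds the result by $O(\mathcal A(u))$. ∎

Let $\delta_\varphi$ equal $D^{-1/2}$ for a node direction, $(D\ell_k)^{-1}$ for a grid direction of level $k$, and $(DL)^{-1}$ for a global direction.

**Lemma 3.** *For every state $u$, we have $\|u\|^2\preceq\sum_{\varphi\in\Phi}\langle u,\varphi\rangle^2$. For every $\varphi\in\Phi$, we have $|\varphi_{ij}|\preceq\delta_\varphi$ on $\mathcal P$, and*
$$
\sum_{\mathcal P_\varphi,\ \rm close}\frac{\delta_\varphi^2}{\max(d_{ij},\delta_\varphi)^2}\preceq1,\qquad
\sum_{\mathcal P_\varphi,\ \rm close}\frac{\delta_\varphi^2}{\max(d_{ij},\delta_\varphi)}\preceq\eta .\tag{8}
$$

*Proof.* Before rescaling, the squared norms of node, grid and global directions are $D$, $D^2$ and $ND$ respectively, up to factors $\preceq1$ in both directions. The upper bounds follow by counting pairs in $\mathcal Q$, since a tent of level $k$ is $O(1/\ell_k)$-Lipschitz. The lower bounds for node and global directions follow from Lemma 2 by the same count. For a tent, there are $\gtrsim\ell_k^2$ vertices of $\mathbb G$ at which its horizontal increment is at least $\ell_J/(2\ell_k)$ in size. Averaging over $C_g$ changes its values by at most $2\tau/\ell_k$. Hence $\mathcal N\gtrsim D^2$ for a tent. The bound $|\varphi_{ij}|\preceq\delta_\varphi$ follows.

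By (R2) and (R3), for $s\le1$ the set $\mathcal P_\varphi$ contains $\preceq1+s^2/\delta_\varphi^2$ pairs with $d_{ij}\le s$. Summing over dyadic $s$ between $\delta_\varphi$ and $4\eta$ proves (8).

For the first claim, let $w$ be the piecewise bilinear interpolant of $\bar u$. Then
$$
D^2\|\nabla w\|_{L^2}^2+D\sum_i|u_i-w(\hat z_i)|^2\lesssim\mathcal N(u).
$$
Let $\Pi_k$ be the $L^2$ projection onto the span of the tents of level $k$, and $\Pi_0$ the projection onto constants. We use two standard facts about uniform grids (see Bramble and Xu, 1991; Xu, 1992):
$$
\|w-\Pi_kw\|_{L^2}\lesssim\ell_k\|\nabla w\|_{L^2},\qquad \Big\|\sum_gc_g\Lambda_{k,g}\Big\|_{L^2}^2\asymp\ell_k^2\sum_g|c_g|^2 .
$$
They show that the tent coefficients of $(\Pi_k-\Pi_{k-1})w$ have sum of squares $\lesssim\|\nabla w\|_{L^2}^2$.

Represent $w-\Pi_0w$ by the grid directions of the $J\lesssim\lambda$ levels, the residuals $u_i-w(\hat z_i)$ by node directions, and $u_\psi$ by global directions. Up to a translation, this gives $u=\sum_\varphi c_\varphi\varphi$ with $\sum c_\varphi^2\preceq\|u\|^2$. Applying Cauchy–Schwarz to $\|u\|^2=\sum c_\varphi\langle u,\varphi\rangle$ completes the proof. ∎

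### A.5 Proof of Proposition 4

By Lemma 1 and Markov's inequality, it is overwhelming that the posterior probability of regularity is at least $1-N^{-10}$. With probability $1-O(\varepsilon)$, the estimate $\hat\psi$ is also at least $10\varepsilon$ from $\partial\Psi$. Fix a network with both properties.

Part b) involves only the network. It follows from (R1), (R2) and Lemma 2, applied to any regular triple with this network.

**Part a).** Since the pilot points are evenly spread, any two nodes are joined by a chain of $O(1+\hat d_{ij})$ listed pairs. Thus $|x_i-x_j|\lesssim\varepsilon(1+\hat d_{ij})$ on $K$. In the configuration represented by any $x\in K$, unlisted pairs are therefore at distance at least $R/2$. They are non-edges by (R1), so together they contribute a factor $1-N^{-\omega(1)}$ to the likelihood.

Normalise $x_1=0$. The map from $(\sigma,x)$, with $x\in K$, to the resulting positions and parameter is injective. Indeed, there is a listed pair whose pilot difference is within $1/10$ of $(3,1)$. The eight images of $(3,1)$ are at least $2$ apart, so this pair determines the linear part of $\sigma$. The listed differences then determine $x$, and node 1 determines the translation.

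This map has constant Jacobian, and its image contains every regular $(\mathcal Z,\psi)$. On the image, the posterior density is proportional to $e^{-U(x)}(1-N^{-\omega(1)})$. This proves a). It also shows that, with $\mu$-probability $1-O(N^{-10})$, a state is the $x^*$ of a regular triple. We call such states regular.

Let $K_0$ consist of the regular states with $H_x(1)\ge-\lambda^2$ and $H_x(-1)\ge-\lambda^2$ for every $\varphi\in\Phi$. If $x$ is regular, then $x\pm\varphi\in K$ and $H_x(\pm1)=U(x\pm\varphi)-U(x)$. On the regular states that violate one of these inequalities, translation by $\pm\varphi$ multiplies the density of $\mu$ by at least $e^{\lambda^2}$. They therefore have mass at most $e^{-\lambda^2}$. A union bound gives $\mu(K_0)\ge1-O(N^{-10})$.

**Bounds for a single pair.** Fix $x^*\in K_0$. For $|w|,|s|\le3\varepsilon$, put
$$
\Theta_{ij}(w,s)=V_{ij}(\zeta_{ij}+w+s)-V_{ij}(\zeta_{ij}+w)-V_{ij}(\zeta_{ij}+s)+V_{ij}(\zeta_{ij})-s^\top B_{ij}w .
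$$
For a far pair, $B_{ij}=\nabla^2V_{ij}(r_{ij})$. By (5), the Hessian differs from $B_{ij}$ by $\preceq\varepsilon/\eta^2=\eta$ throughout the parallelogram spanned by these four points. Hence
$$
|\Theta_{ij}(w,t\varphi_{ij})|\preceq\eta\,|t|\,|\varphi_{ij}|\,|w|\qquad\text{(far pairs).}\tag{9}
$$

For a close pair, consider the mixed difference formed by the first four terms. If $\max(|w|,|s|)\le d_{ij}/4$, it is $\preceq|w||s|/d_{ij}$ by (5). Otherwise, the Lipschitz property bounds it by $\preceq\min(|w|,|s|)$. In both cases it is $\preceq|w||s|/\max(d_{ij},|s|)$. Moreover, $|B_{ij}|\preceq1/\eta\lesssim1/\max(d_{ij},\delta_\varphi)$. Hence
$$
|\Theta_{ij}(w,t\varphi_{ij})|\preceq(1+|t|)\,|w|\,\frac{\delta_\varphi}{\max(d_{ij},\delta_\varphi)}\qquad\text{(close pairs).}\tag{10}
$$
Only the distances of $x^*$ appear in (10). This is why the second state in d) can be arbitrary.

**Part c).** Consider the interval of $t$ on which $\max_{\mathcal P}|t\varphi_{ij}|\le3\varepsilon$. It contains every $t$ with $x^*+t\varphi\in K$. These include $[-T,T]$, because $T|\varphi_{ij}|\le\varepsilon$ for large $b$.

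Take $w=\xi\varphi_{ij}$ in (9) and (10), divide by $\xi$, let $\xi\to0$ and sum over the pairs. Using $\|\varphi\|=1$, $\mathcal Q(\varphi)\preceq1$ and (8), we get, for almost every $t$ in the interval,
$$
|H_{x^*}'(t)-H_{x^*}'(0)-t|\preceq\eta(1+|t|).
$$
Since $h_{x^*}(0)=h_{x^*}(1)=0$, it follows that
$$
|h_{x^*}'(t)|\preceq\eta(1+|t|),\qquad |h_{x^*}(t)|\preceq\eta(1+t^2).\tag{11}
$$
Recall that $\eta T^2=\eta^{1/2}$. For large $a$, we therefore have $|h_{x^*}|\le1$ on $[-T,T]$, and $|h_{x^*}(t)|\le t^2/100$ on the rest of the interval.

Also, $H_{x^*}(1)=\frac12-m_{x^*}$ and $H_{x^*}(-1)=\frac12+m_{x^*}+h_{x^*}(-1)$. The definition of $K_0$ then gives $|m_{x^*}|\le2\lambda^2\le T/4$.

The exact conditional law of $t$ and its law under (1) both have density proportional to $\exp\{-(t-m_{x^*})^2/2-h_{x^*}(t)\}$ on $[-T,T]$. Both put mass $O(e^{-cT^2})$ outside this interval. This proves c).

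**Part d).** Let $u=x-x^*$ and $w_{ij}=\bar x_{ij}-x_{ij}^*$. The projection defining $\bar x_{ij}$ is a contraction that fixes $x_{ij}^*$, so $|w_{ij}|\le\min(|u_{ij}|,3\varepsilon)$. From the definition of $H$,
$$
\Delta(t):=H_x(t)-H_{x^*}(t)-t\langle u,\varphi\rangle=\sum_{\mathcal P_\varphi}\Theta_{ij}(w_{ij},t\varphi_{ij}).
$$
Let $\Delta_\varphi=\sup_{|t|\le T}|\Delta(t)|$. By (8), (9), (10) and Cauchy–Schwarz,
$$
\Delta_\varphi^2\preceq T^2\eta^2\sum_{\mathcal P_\varphi}|u_{ij}|^2+T^2\sum_{\mathcal P_\varphi,\ \rm close}|u_{ij}|^2 .
$$
Each pair belongs to $O(\lambda)$ of the sets $\mathcal P_\varphi$, so Lemma 2 gives
$$
\sum_\varphi\Delta_\varphi^2\preceq T^2\eta^2\|u\|^2 .\tag{12}
$$

Next, we have the identities
$$
m_x-m_{x^*}=-\langle u,\varphi\rangle-\Delta(1),\qquad h_x(t)-h_{x^*}(t)=\Delta(t)-t\Delta(1).
$$
By (11), $h_{x^*}$ has Lipschitz constant $\preceq\eta T$ on $[-T,T]$. Since projections are contractions,
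$$
\varrho:=\sup_s|\tilde h_x(s)-\tilde h_{x^*}(s)|\preceq T\Delta_\varphi+\eta T|\langle u,\varphi\rangle| .
$$

Couple the variables $s$ and $s^*$ of (1) through their quantiles. We claim that $|s-s^*|\lesssim\varrho$. To see this, interpolate linearly between $\tilde h_{x^*}$ and $\tilde h_x$ with a parameter $\xi\in[0,1]$, and let $G_\xi$ be the corresponding distribution function. Its derivative in $\xi$ is a covariance between an indicator and a function bounded by $\varrho$, so $|\partial_\xi G_\xi|\le2\varrho\min(G_\xi,1-G_\xi)$. The perturbations are bounded by one, so the Gaussian tail bound gives $\min(G_\xi,1-G_\xi)\le e^2\sqrt{\pi/2}\,G_\xi'$. Every quantile therefore moves at speed $O(\varrho)$, which proves the claim.

The new difference between the states is thus
$$
u_{\rm new}=u-\langle u,\varphi\rangle\varphi+E_\varphi\varphi,\qquad |E_\varphi|\preceq T\Delta_\varphi+\eta T|\langle u,\varphi\rangle| .
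$$
As $\|\varphi\|=1$, we have $\|u_{\rm new}\|^2=\|u\|^2-\langle u,\varphi\rangle^2+E_\varphi^2$. By (12), the identity $T^4\eta^2=\eta$ and Lemma 3,
$$
\sum_\varphi\mathbb E\,E_\varphi^2\preceq\eta\|u\|^2+\eta^{3/2}\sum_\varphi\langle u,\varphi\rangle^2\preceq\eta\sum_\varphi\langle u,\varphi\rangle^2 .
$$
The powers of $\lambda$ hidden in $\preceq$ do not depend on $a$. For large $a$, the left side is therefore at most $\frac12\sum_\varphi\langle u,\varphi\rangle^2$, and Lemma 3 gives $\sum_\varphi\langle u,\varphi\rangle^2\ge6\eta\|u\|^2$. Averaging over the at most $3N$ directions yields
$$
\mathbb E\|u_{\rm new}\|^2\le(1-\eta/N)\,\|u\|^2 .\qquad∎
$$
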